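\documentclass{llncs}
\usepackage{times}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{enumerate}
\usepackage[utf8]{inputenc}

\begin{document}

\title{Polynomial Algorithms for Planar Steiner Tree and the Traveling Salesman Problem with Terminals on a Fixed Number of Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Given $n$ terminals in an undirected graph with $N$ vertices and positive edge lengths, the Steiner traveling salesman problem (TSP) asks for a shortest closed walk through the terminals, and the Steiner tree problem for a shortest tree containing them. In the rectilinear plane, both are tractable when the terminals lie on few horizontal lines. We keep only one property of these lines: they are shortest paths. If the terminals lie on $h$ shortest paths, where $h$ is given but the paths are not, we solve the Steiner TSP in any graph in time $n^{O(h\log h)}+N^{O(1)}$, and the Steiner tree problem in any planar graph in time $N^{O(h\log h)}$. Without planarity, the Steiner tree problem is NP-hard for $h=2$, but it is quasi-polynomial for fixed $h$ and polynomially bounded integer lengths. The Steiner TSP is W[1]-hard with parameter $h$. The method also gives a fully polynomial approximation scheme for Euclidean Steiner trees with terminals on a fixed number of straight lines in fixed dimension.
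\end{abstract}

\section{Introduction}
\label{intro}
Let $G=(V,E)$ be a connected undirected graph with $N$ vertices and positive edge lengths, and let $P\subseteq V$ be a set of $n\ge3$ terminals. The Steiner (or Subset) Traveling Salesman Problem asks for a shortest closed walk that visits $P$. It is the TSP for the shortest-path distance $d$ on $P$, and every metric TSP instance has this form. The Steiner tree problem asks for a shortest tree of $G$ that contains $P$. Cambazard and Catusse \cite{CC} solve the two problems in time $O(nh7^h)$ and $O(nh5^h)$ when $P$ lies on $h$ horizontal lines of the rectilinear plane. Their graph is the Hanan grid, and they use its planarity and its small pathwidth.

The rows of the Hanan grid are also shortest paths, and we study what this property gives on its own. Throughout the paper, $P$ is contained in the union of $h\ge2$ shortest paths of $G$, which we call the \textbf{lines}. The lines may cross or overlap. They need not cover the other vertices, so $G$ can have any treewidth. Our algorithms are deterministic and receive $h$, but not the lines. An arithmetic operation on lengths counts as one step. \\

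The main contribution is that, for every fixed $h$, the Steiner TSP is polynomial in all graphs and the Steiner tree problem is polynomial in planar graphs. The running times are $n^{O(h\log h)}+N^{O(1)}$ (Theorem~\ref{thTSP}) and $N^{O(h\log h)}$ (Theorem~\ref{thPlanar}). Thus the metric TSP is polynomial whenever the cities can be split into a fixed number of groups, each isometric to a subset of the real line. The distances between different groups only have to satisfy the triangle inequality.

The two problems behave differently in non-planar graphs. There, the Steiner tree problem is NP-hard for $h=2$ (Theorem~\ref{thNP}). It can still be solved in time $N^{O(\log N\log\log N)}$ if $h$ is fixed and the lengths are polynomially bounded integers (Theorem~\ref{thQuasi}). In fixed dimension, we obtain an exact $n^{O(h)}$ algorithm for rectilinear Steiner trees on $h$ monotone curves, and a $(1+\varepsilon)$-approximation in time $(n/\varepsilon)^{O(h)}$ for Euclidean Steiner trees on $h$ straight lines (Theorem~\ref{thNorm}). Finally, the Steiner TSP is W[1]-hard with parameter $h$ (Theorem~\ref{thW1}), so the degree of the polynomial in Theorem~\ref{thTSP} must depend on $h$ unless $\mathrm{FPT}=\mathrm{W}[1]$.

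All our algorithms are the same dynamic program. It is guided by a minimum spanning tree of the terminals, and it is correct when the union of this tree with an optimal solution has small width. We bound the width by showing that an optimal solution has little length in every ball. For planar Steiner trees, this rests on a bound on the complexity of one face in a union of shortest paths. \\

We first review the results on the TSP. Rote \cite{Rote} gives an $O(n^h)$ algorithm for Euclidean instances on $h$ parallel lines and extends it to almost parallel segments. Deineko and Woeginger \cite{DW} also allow points on the convex hull. \c{C}ela, Deineko and Woeginger \cite{CDW} treat two perpendicular lines, and Rubinstein, Thomas and Wormald \cite{RTW01} treat a fixed set of smooth curves of finite length. These algorithms rely on the geometry of the plane. We are not aware of an earlier polynomial algorithm for two lines in an arbitrary metric. Our strategy comes from Klein and Marx \cite{KM}. For the planar Subset TSP, they bound the treewidth of the union of an optimal tour with a known tour, and run a dynamic program on the sets of terminals that form few segments of the known tour. Our bound on the length of a tour in a ball plays the role of the packing property of Euclidean tours (see \cite{BBKK}).

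The Steiner tree problem is polynomial for a fixed number of terminals \cite{DrW} and, in planar graphs, when the terminals lie on a fixed number of faces \cite{EMV,KNL}. The second result does not contain ours, since the terminals on three rows of a grid may require $\Omega(n)$ faces. Rectilinear instances on few horizontal lines were first studied by Aho, Garey and Hwang \cite{AGH}. Polynomial algorithms are known for terminals on a fixed set of disjoint smooth compact curves, in both the Euclidean plane \cite{RTW97} and the rectilinear plane \cite{BTW}. Their running times depend on the shape of the curves. The Euclidean problem is NP-hard on two parallel lines \cite{RTW97}, which is why we only approximate it.

Graphs that are \emph{entirely} covered by few shortest paths have also been studied. Dumas et al.\ \cite{DFPT} show that such unweighted graphs have bounded pathwidth, and polynomial width bounds are given in \cite{Baste,Chen}. Campbell et al.\ \cite{Campbell} prove that a graph with at most $gr$ vertices in each ball of radius $r$ has treewidth $O(g^2)$, and $O(g)$ if it is planar. Lemma~\ref{lemWidth} is a weighted relative of their theorem. In our setting the input graph has no such structure, and the work lies in proving it for an optimal solution.

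Section~\ref{secTSP} describes the states, the transitions and the algorithm for the Steiner TSP, and analyzes its complexity. Section~\ref{secTree} does the same for planar Steiner trees, and Section~\ref{secOther} for Steiner trees in other spaces. Section~\ref{secHard} compares our setting with the rectilinear one and proves the hardness results. Section~\ref{conc} concludes.

\section{An algorithm for the Steiner TSP in any graph}
\label{secTSP}
We work on a finite set of points $V^*\supseteq P$ with distance $d$. In this section $V^*=P$. An edge is a pair $uv$ of distinct points and has length $d(u,v)$. Graphs may have parallel edges, and $F+F'$ is the union of two graphs with multiplicities. We write $\ell(F)$ for the length of $F$ and $\delta_F(S)$ for the set of its edges with exactly one end in $S$.

A \textbf{tour subgraph} is a connected graph that contains $P$ and has only even degrees. By Euler's theorem and the triangle inequality, the Steiner TSP amounts to finding a shortest tour subgraph, and some Hamiltonian cycle on $P$ is one. We fix a \textbf{minimum spanning tree} $M$ of the complete graph on $P$. It replaces the left-to-right order of the Hanan grid. The following notion of width is due to Seymour and Thomas \cite{ST}.

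\begin{definition}
A \textbf{carving} of a graph $H$ is a rooted binary tree whose nodes are nonempty sets of vertices. The root is $V(H)$, the leaves are singletons, and the two children of a node partition it. Its \textbf{width} is the maximum of $|\delta_H(S)|$ over the nodes $S$.
\end{definition}

The algorithm has an integer parameter $w$, which is chosen in Section~\ref{secComplexity}.

\subsection{States.}
As in \cite{RR,CC}, a state records connected components and degree parities along a border. It also records the border itself and the terminals served so far. A state is a tuple $\omega=(Q,R,\pi,U)$, where $Q\subseteq P$ satisfies $|\delta_M(Q)|\le w$, the border $R\subseteq V^*$ satisfies $1\le|R|\le2w$, $\pi$ is a partition of $R$, and $U\subseteq R$. A graph $F$ \textbf{realizes} $\omega$ if:
\begin{enumerate}[(a)]
\item $F$ contains $Q\cup R$, and each of its components meets $R$;
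\item vertices in the same class of $\pi$ are connected in $F$;
\item $U$ is the set of odd-degree vertices of $F$.
\end{enumerate}
The states $(\{v\}\cap P,\{v\},\{\{v\}\},\emptyset)$ are \textbf{initial}, and each is realized by a single vertex. The states $(P,\{v\},\{\{v\}\},\emptyset)$ are \textbf{final}, and only tour subgraphs realize them.

\subsection{Transitions.}
There are three kinds of transitions. Each is allowed only if its result is a state.
\begin{enumerate}
\item \emph{Merge.} Two states with disjoint borders give $(Q_1\cup Q_2,R_1\cup R_2,\pi_1\cup\pi_2,U_1\cup U_2)$. Their costs are added.
\item \emph{Add an edge} $uv$ with $u,v\in R$. The classes of $u$ and $v$ are united, $U$ is replaced by its symmetric difference with $\{u,v\}$, and the cost grows by $d(u,v)$.
\item \emph{Forget} a vertex of $R\setminus U$ that is not alone in its class. It is removed from $R$ and $\pi$, at no cost.
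\end{enumerate}
If $F_1$ and $F_2$ (or $F$) realize the old states, the new state is realized by $F_1+F_2$, by $F+uv$ and by $F$, respectively. This holds even if $F_1$ and $F_2$ share vertices.

\subsection{Algorithm.}
Algorithm~\ref{algo} computes layer by layer the least cost $c_l(\omega)$ at which $\omega$ is reached in $l$ rounds of transitions. With each finite value it stores the edge multiplicities of a graph of that length that realizes $\omega$.

\begin{algorithm}[h]
\small
\begin{algorithmic}[1]
\STATE compute the distances and the tree $M$, and list the states
\STATE $c_0(\omega)\leftarrow0$ for the initial states, and $c_0(\omega)\leftarrow\infty$ for the others
\FOR{$l=1,\dots,3|V^*|$}
  \STATE $c_l\leftarrow c_{l-1}$
  \FOR{each transition, with result $\omega$ and with cost $c$ computed from $c_{l-1}$}
    \STATE $c_l(\omega)\leftarrow\min(c_l(\omega),c)$
  \ENDFOR
\ENDFOR
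\RETURN the graph stored with a cheapest final state of the last layer
\end{algorithmic}
\caption{Dynamic program guided by the minimum spanning tree}
\label{algo}
\end{algorithm}

\begin{lemma}
\label{lemDP}
Given the distances, Algorithm~\ref{algo} runs in time $|V^*|^{O(w)}$. If $F$ is a cycle through $P$ and $F+M$ has a carving of width at most $w$, then it returns a tour subgraph of length at most $\ell(F)$.
\end{lemma}
\begin{proof}
Since $M$ is a tree, $\delta_M(Q)$ determines $Q$ up to complementation. So there are at most $2n^w$ sets $Q$, and there are $|V^*|^{O(w)}$ states and transitions.

For a node $S$ of the carving other than the root, let $R_S$ be the set of ends in $S$ of the edges of $\delta_F(S)$. Each component of the induced graph $F[S]$ meets $R_S$, and each odd-degree vertex of $F[S]$ is in $R_S$. Moreover, $|R_S|\le w$ and $|\delta_M(S\cap P)|\le w$. Hence $S\cap P$, $R_S$, the components of $F[S]$ and its odd-degree vertices define a state $\omega_S$.

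We reach $\omega_S$ at cost $\ell(F[S])$ by induction. It is initial if $S$ is a leaf. If $S$ has children $S_1$ and $S_2$, we merge $\omega_{S_1}$ and $\omega_{S_2}$, add the edges of $F$ between $S_1$ and $S_2$, and forget the border vertices outside $R_S$. At the root we do the same and forget all vertices but one. This reaches a final state at cost $\ell(F)$, with at most $|V^*|$ transitions of each kind. \qed
\end{proof}

\subsection{Complexity analysis.}
\label{secComplexity}
It remains to choose $w$. Let $B(x,r)$ be the closed ball of center $x$ and radius $r$.

\begin{definition}
A graph $H$ on points of $V^*$ has \textbf{growth} at most $g$ if, for all $x\in V^*$ and $r>0$, the sum of $\min(d(u,v),r)$ over the edges $uv$ of $H$ with at least one end in $B(x,r)$ is at most $gr$.
\end{definition}
Growth bounds add up when graphs are added. Taking $r$ small shows that a graph of growth at most $g$ has maximum degree at most $g$. The analysis has two steps:
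\begin{enumerate}
\item We show that $M$ and every optimal tour have growth $O(h)$ (Lemma~\ref{lemGrowth}).
\item We show that a graph of growth $g$ has a carving of width $O(g\log g)$ (Lemmas~\ref{lemPart} and~\ref{lemWidth}).
\end{enumerate}

\begin{lemma}
\label{lemGrowth}
The tree $M$ has growth at most $19h$. A shortest Hamiltonian cycle $C$ on $P$ has growth at most $36h$.
\end{lemma}
\begin{proof}
Fix $x$ and $r$. An edge with an end in $B(x,r)$ is \emph{long} if its length exceeds $3r$, and \emph{short} otherwise.

Short edges have both ends in $A=P\cap B(x,4r)$. Assign each terminal to one line containing it. Joining the points of $A$ on a line in their order costs the distance between the two extreme ones, which is at most $8r$. With at most $h-1$ further edges, we obtain a spanning tree $Y$ of $A$ with $\ell(Y)\le16hr$.

Replacing the edges of $M[A]$ by $Y$ leaves a connected graph, so $\ell(M[A])\le16hr$. Replacing the edges of $C[A]$ by $Y$ leaves a connected graph whose odd-degree vertices are all in $A$. Doubling a suitable subset of the edges of $Y$ makes it a tour subgraph, so $\ell(C[A])\le32hr$.

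Each long edge contributes $r$, so it suffices to show that $M$ has at most $3h$ of them and $C$ at most $4h$. Write a long edge as $a_ib_i$ with $a_i\in B(x,r)$, and let $f_i>3r$ be its length. We have
\begin{equation}
\label{eqLong}
d(a_i,a_j)\le2r\qquad\text{and}\qquad d(b_i,b_j)\le f_i+2r+f_j .
\end{equation}

No edge on the path of $M$ between two terminals is longer than their distance. So the path from $a_i$ to $a_j$ has no long edge. For $i\ne j$, the path from $b_i$ to $b_j$ therefore contains $a_ib_i$ and $a_jb_j$, and $d(b_i,b_j)\ge\max(f_i,f_j)$. If $b_1,b_2,b_3,b_4$ lay in this order on one line, we would get $d(b_1,b_4)\ge f_1+f_2+f_4$, contrary to \eqref{eqLong}. Thus $M$ has at most $3h$ long edges.

Now orient $C$. Suppose that three long edges are directed from $a_i$ to $b_i$, with $b_1,b_2,b_3$ in this order on one line. Replacing $a_ib_i$ and $a_jb_j$ by $a_ia_j$ and $b_ib_j$ gives another Hamiltonian cycle, so $f_i+f_j\le2r+d(b_i,b_j)$. Adding these inequalities for the pairs $(1,2)$ and $(2,3)$ yields
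\[
f_1+2f_2+f_3\;\le\;4r+d(b_1,b_3)\;\le\;6r+f_1+f_3 ,
\]
contrary to $f_2>3r$. So at most $2h$ long edges leave the ball. By reversing the orientation, at most $2h$ enter it. \qed
\end{proof}

The second step uses random partitions, which appear only in the analysis. Say that $V^*$ is \textbf{$(\beta,w)$-decomposable} if, for all $r>0$ and all $X\subseteq V^*$ with $|X|\le w$, there is a random partition of $V^*$ with two properties. Points of $X$ in the same part are always at distance at most $r$, and any $u,v\in V^*$ are separated with probability at most $\beta\,d(u,v)/r$. The following facts are known.

\begin{lemma}
\label{lemPart}
Every finite metric space is $(\beta,w)$-decomposable with $\beta=2(1+\ln w)$. One can take $\beta=O(1)$ for a set of vertices of a planar graph, and $\beta=D^2$ for a subset of $\mathbb R^D$ with the $l_1$ or $l_2$ distance.
\end{lemma}
\begin{proof}
The first partition is that of C\u{a}linescu, Karloff and Rabani \cite{CKR}. Draw $\rho$ uniformly in $[0,r/2]$ and order $X$ at random. Assign each point to the first point of $X$ within distance $\rho$. The unassigned points form one more part, which avoids $X$. Rank the points of $X$ by their distance to $\{u,v\}$. For the $j$-th one to be the first to reach $\{u,v\}$ and to separate the pair, $\rho$ must fall in an interval of length at most $d(u,v)$, and this point must precede the $j-1$ points of lower rank. This has probability at most $2d(u,v)/(rj)$, and we sum over $j$.

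The planar case is the theorem of Klein, Plotkin and Rao \cite{KPR} (see also \cite{CCGGP}): the vertices of an edge-weighted planar graph have a random partition into sets of diameter at most $r$ that separates $u$ and $v$ with probability $O(d(u,v)/r)$. In $\mathbb R^D$, use a randomly shifted grid of side $r/D$. \qed
\end{proof}

The next proof builds balanced cuts in the manner of Leighton and Rao \cite{LR}.

\begin{lemma}
\label{lemWidth}
Let $H$ have growth at most $g$. If $V^*$ is $(\beta,w)$-decomposable and $w\ge8(1+2\beta)g$, then $H$ has a carving of width at most $w$.
\end{lemma}
\begin{proof}
It suffices to split any set $S\subseteq V(H)$ with $|S|\ge2$ and $m=|\delta_H(S)|\le w$ into two nonempty sets that also have at most $w$ leaving edges. If $m\le w-g$, we split off any vertex, since degrees are at most $g$.

Otherwise $m>2g$. Give each vertex of $S$ a weight equal to the number of edges of $\delta_H(S)$ at it, and give all other points weight zero. The total weight is $m$, and the set $X$ of points of positive weight has size at most $w$. Let $r$ be the least radius for which some ball $B(x,r)$ has weight more than $m/2$. A single point has weight at most $g$, so $r>0$.

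Draw $\rho$ uniformly in $[r,2r]$, and draw a random partition for $X$ and the radius $r/2$. The \emph{classes} are the complement of $B(x,\rho)$ and the intersections of $B(x,\rho)$ with the parts. The first class has weight less than $m/2$. The weight of any other class lies in a ball of radius $r/2$, so it is at most $m/2$ by the choice of $r$.

An edge $uv$ can join two classes only if it has an end in $B(x,2r)$. It does so with probability at most $(1+2\beta)\min(d(u,v),2r)/r$. Hence, for some outcome, at most $2(1+2\beta)g\le w/4$ edges join two classes.

Collect classes until their weight first reaches $m/4$. The collected classes and the remaining ones both have weight between $m/4$ and $3m/4$. They split $S$ into two nonempty sets, each with at most $3m/4+w/4\le w$ leaving edges. \qed
\end{proof}

By Lemma~\ref{lemPart}, for $g\ge2$ the hypothesis holds with some $w=O(g\log g)$ in every metric. It holds with some $w=O(g)$ in planar graphs and in fixed dimension.

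\begin{theorem}
\label{thTSP}
If the terminals lie on $h$ shortest paths of $G$, the Steiner TSP can be solved in time $n^{O(h\log h)}+N^{O(1)}$. If $G$ is also planar, the time is $n^{O(h)}+N^{O(1)}$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lemGrowth}, $C+M$ has growth at most $55h$. Run Algorithm~\ref{algo} with the value of $w$ that Lemma~\ref{lemWidth} requires for $g=55h$, and apply Lemma~\ref{lemDP}. \qed
\end{proof}

\section{An algorithm for Steiner tree in planar graphs}
\label{secTree}

\subsection{States, transitions and algorithm.}
We now take $V^*=V$, while $M$ still spans only $P$. Parities are no longer needed, so we drop $U$ and condition (c) from the states and transitions. A final state is then realized by a connected graph containing $P$. Replacing its edges by shortest paths and taking a spanning tree gives a Steiner tree of $G$ that is no longer. The proof of Lemma~\ref{lemDP} gives the following statement.

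\begin{lemma}
\label{lemDPtree}
Let $T$ be a tree with $P\subseteq V(T)\subseteq V^*$. If $T+M$ has a carving of width at most $w$, the modified algorithm finds a Steiner tree of length at most $\ell(T)$ in time $|V^*|^{O(w)}$.
\end{lemma}

\subsection{Complexity.}
Let $T$ be a minimum Steiner tree. We view each edge of $G$ as a segment, and denote by $\lambda(x,r)$ the length of the part of $T$ within distance $r$ of the vertex $x$. An edge $uv$ with an end in $B(x,r)$ contributes at least $\min(d(u,v),r)$ to $\lambda(x,2r)$. So if $\lambda(x,r)\le gr$ for all $x$ and $r$, then $T$ has growth at most $2g$.

The argument of Lemma~\ref{lemGrowth} no longer applies, because a branch of $T$ that leaves a ball can fork and reach several lines. Theorem~\ref{thNP} shows that this is a real obstacle in general graphs. For a graph $G$ drawn in the plane, we proceed as follows:
\begin{enumerate}
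\item We show that a face in a connected union of $k$ shortest paths is bounded by $O(k\log k)$ shortest paths, its \emph{sides} (Lemma~\ref{lemFace}).
\item We show that few branches reach two sides, and that the branches reaching a single side can be replaced by a piece of that side (Lemma~\ref{lemPlanar}).
\end{enumerate}

The first step resembles the bounds for one face in an arrangement of segments \cite{SA}. Here, however, two paths may cross many times. We cannot perturb the lengths to prevent this, since the lines must remain shortest paths.

\begin{lemma}
\label{lemFace}
Let $\Gamma$ be a connected union of $k$ shortest paths of a plane graph $G$, each with at least one edge. The boundary walk of any face of $\Gamma$ can be cut into at most $(5k+1)(1+\log_2(2k+1))$ subwalks, each of which is a shortest path of $G$.
\end{lemma}
\begin{proof}
Let $W=(v_0,\dots,v_L)$ be the boundary walk, with $v_L=v_0$. Its indices are called \emph{positions}, and a vertex may have several positions. Let $d_\Gamma\ge d$ be the distance in $\Gamma$. We use planarity only through the following fact.

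\smallskip\noindent
(A) \emph{Let $a\le p\le b$, and let $t\le a$ or $t\ge b$. Every path of $\Gamma$ from $v_a$ to $v_b$ meets every path of $\Gamma$ from $v_p$ to $v_t$.}
\smallskip

This is clear if the two paths share an end. Otherwise the four positions are distinct corners of the face, in the cyclic order $a,p,b,t$. On the sphere the face is a disc, so we can close the two paths by arcs in the face that cross exactly once. The two closed curves must meet again, and they can only do so in $\Gamma$.

For each of the $k$ paths $\gamma$ that meets $W$, take its first and last vertices on $W$ and fix one position for each. These two positions, together with $0$ and $L$, are the \emph{marks} of $\gamma$.

\smallskip\noindent
(B) \emph{Let $a\le p<b$, and let $\gamma$ contain the edge $e=v_pv_{p+1}$. If $\gamma$ has no mark strictly between $a$ and $b$, then $e$ lies on a shortest path of $\Gamma$ from $v_a$ to $v_b$.}
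\smallskip

Indeed, let $\eta$ be any shortest path of $\Gamma$ from $v_a$ to $v_b$. Each of the two components of $\gamma-e$ joins an end of $e$ to a marked vertex. By (A), they meet $\eta$, say at $y$ and $z$. Replacing the part of $\eta$ between $y$ and $z$ by the part of $\gamma$ between them gives a walk in $\Gamma$ that contains $e$ and is no longer than $\eta$. As lengths are positive, this walk is a shortest path.

Let $0=m_0<\dots<m_q=L$ be all the marks, so that $q\le2k+1$. The subwalk from $m_{c-1}$ to $m_c$ is \emph{section} $c$. For $m_{c-1}\le a<m_c$, apply (B) with $p=a$ and $b=m_c$. It shows that $v_av_{a+1}$ is the first edge of a shortest path of $\Gamma$ from $v_a$ to $v_{m_c}$. By induction, each section is a shortest path of $\Gamma$, though not necessarily of $G$.

Cut each section greedily, from its start, into maximal subwalks that are shortest paths of $G$. This is possible because each edge of $\Gamma$ is such a path. These subwalks are the \emph{sides}. Label each side with one of the $k$ paths that contains its first edge.

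Suppose that two sides $\sigma$ and $\sigma'$ of one section start at positions $a<p$. The maximality of $\sigma$ gives
\begin{equation}
\label{eqSide}
d_\Gamma(v_a,v_{p+1})>d(v_a,v_{p+1}).
\end{equation}
So $v_a$ and $v_{p+1}$ do not lie on a common one of the $k$ paths, and $\sigma$ and $\sigma'$ have different labels. Suppose further that a side of a later section starts at position $b$ and has the same label as $\sigma$. Then $d_\Gamma(v_a,v_b)=d(v_a,v_b)$. By \eqref{eqSide}, no shortest path of $\Gamma$ from $v_a$ to $v_b$ contains $v_{p+1}$. By (B), the label of $\sigma'$ has a mark strictly between $a$ and $b$.

For a side $\sigma$ of section $c$, let $\tau(\sigma)$ be the least $\tau\ge1$ such that $m_{c-1+\tau}$ is a mark of its label. Thus $1\le\tau(\sigma)\le q$. Let $\nu(\sigma)$ be the least $\nu\ge1$ such that its label is used in section $c+\nu$, or $\infty$ if there is none. We have just proved that
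\begin{equation}
\label{eqHalve}
\tau(\sigma')\le\nu(\sigma)\quad\text{whenever $\sigma$ precedes $\sigma'$ in a section.}
\end{equation}

Consider first the sides with $\nu(\sigma)\le\tau(\sigma)/2$. By \eqref{eqHalve}, $\tau$ is at least halved from one such side to the next in a section. So each section has at most $1+\log_2q$ of them.

Group the other sides by their label and by the mark $m_{c-1+\tau(\sigma)}$. This mark is not $0$, so there are at most $3k$ groups. If $\sigma$ and $\sigma''$ belong to one group and to sections $c<c''$, then
\[
\tau(\sigma'')=\tau(\sigma)-(c''-c)\le\tau(\sigma)-\nu(\sigma)<\tau(\sigma)/2 .
\]
So each group also has at most $1+\log_2q$ sides. The total is at most $(q+3k)(1+\log_2q)$. \qed
\end{proof}

The next proof replaces subtrees by a piece of a shortest path that contains their leaves. Exchanges of this kind are used for approximation by Borradaile, Klein and Mathieu \cite{BKM}.

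\begin{lemma}
\label{lemPlanar}
If $G$ is planar, then $\lambda(x,r)=O(h\log h)\cdot r$ for all $x$ and $r$.
\end{lemma}
\begin{proof}
Subdivide edges so that all points at distance exactly $r$ or $2r$ from $x$ are vertices. The points within distance $r$ of $x$ then form a connected subgraph $B$. We may assume that $T$ meets $B$.

From each line that comes within distance $2r$ of $x$, take the subpath between its first and last vertices within that distance. It has length at most $4r$. Join it to $x$ by a path of length at most $2r$. Together with $x$, these paths form a connected graph $Z$ with $\ell(Z)\le6hr$. The remaining parts of the lines are at most $2h$ shortest paths, of which we keep those that have an edge. Their union $\Gamma$ is at distance at least $2r$ from $x$, so it is disjoint from $B$. Every terminal lies in $Z$ or in $\Gamma$.

Cut $T$ at every vertex of $B\cup\Gamma$. This partitions its edges into subtrees, the \emph{pieces}, in which the vertices of $B\cup\Gamma$ can only be leaves. Let $T_0$ be the union of the pieces disjoint from $B$. A piece that meets both $B$ and $\Gamma$ is a \emph{leg}, and its vertices in $\Gamma$ are its \emph{feet}. Let $\Lambda$ be the total length of the legs. The legs, $T_0$ and $T\cap B$ have no edge in common, so
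\[
\ell(T)\ge\ell(T_0)+\Lambda+\lambda(x,r).
\]

Follow $T$ from a terminal of $\Gamma$ towards $B$. The first edge outside $T_0$ starts at a vertex of $\Gamma$ and belongs to a piece that meets $B$. So the terminal is a foot or is joined to a foot by $T_0$. Consequently, if a subgraph $J$ connects all the feet to $x$, then $T_0\cup Z\cup J$ connects all the terminals. The minimality of $T$ gives
\begin{equation}
\label{eqJ}
\lambda(x,r)\le6hr+\ell(J)-\Lambda .
\end{equation}

Apply Lemma~\ref{lemFace} to each component of $\Gamma$ and to its face that contains $B$. We obtain $s=O(h\log h)$ sides in total. A leg without its feet is connected, meets $B$ and avoids $\Gamma$. It therefore arrives at each foot through a corner of one of these faces. Assign each corner to the side containing the next edge of the boundary walk, so that each side receives an interval of corners. A leg is \emph{plain} if all its corners are assigned to the same side, and \emph{forked} otherwise.

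Let $m$ be the number of forked legs. Keep only $B$ and the forked legs in the drawing. Contract $B$ to a vertex, and contract the inner vertices of each leg to a vertex. For each side, gather the ends of the edges that arrive in its corners into one new vertex, within a thin strip of the face along that side. This creates no crossing, since the intervals of corners are disjoint. After removing parallel edges, we have a planar bipartite graph on $m+s+1$ vertices in which each forked leg has degree at least three. If $m>0$, Euler's formula gives $3m\le2(m+s+1)-4$. Hence $m\le2s$.

We now build $J$. To \emph{extend} a leg is to add a path of length at most $r$ from it to $x$. We put every forked leg in $J$, extended. If a side has at most two plain legs, we do the same with them.

If a side has three or more plain legs, let $y$ and $z$ be the two extreme feet of these legs along the side. They belong to plain legs $K_y$ and $K_z$ of this side, possibly equal. Choose a further plain leg $K$ of the side. We put in $J$ only the extension of $K$ and the part of the side between $y$ and $z$. This connects the feet of all these legs to $x$. The side is a shortest path, and both $K_y$ and $K_z$ meet $B$, so the added part has length
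\[
d(y,z)\le\ell(K_y\cup K_z)+2r .
\]

In both cases, the length spent on a side exceeds the total length of its plain legs by at most $3r$. Thus $\ell(J)\le\Lambda+2sr+3sr$, and \eqref{eqJ} gives $\lambda(x,r)\le(6h+5s)r$. \qed
\end{proof}

\begin{theorem}
\label{thPlanar}
If $G$ is planar and the terminals lie on $h$ shortest paths of $G$, a minimum Steiner tree can be computed in time $N^{O(h\log h)}$.
\end{theorem}
\begin{proof}
The proof of Lemma~\ref{lemGrowth} does not require the center $x$ to be a terminal. With Lemma~\ref{lemPlanar}, it shows that $T+M$ has growth $O(h\log h)$. By the planar case of Lemma~\ref{lemPart} and by Lemma~\ref{lemWidth}, $T+M$ has a carving of width $O(h\log h)$. We conclude with Lemma~\ref{lemDPtree}. \qed
\end{proof}

\section{Steiner trees without planarity}
\label{secOther}
The algorithm is unchanged, and only the growth of $T$ must be bounded again. We fix $x$, write $\lambda(r)$ for $\lambda(x,r)$, and denote by $c(r)$ the number of points of $T$ at distance exactly $r$ from $x$. The terminals of $B(x,r)$ can be connected to $x$ at cost $3hr$, using for each line a subpath of length at most $2r$ and a path from it to $x$. The first proof compares $T$ with a cone, as in the monotonicity formula for minimal surfaces.

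\begin{theorem}
\label{thQuasi}
Let $G$ have positive integer lengths of total $\Delta$, and let the terminals lie on $h$ shortest paths. A minimum Steiner tree can be computed in time $N^{O(g\log g)}$, where $g=h\log\Delta$.
\end{theorem}
\begin{proof}
Along an edge, the distance from $x$ is piecewise linear with slopes $\pm1$. So $\lambda$ is continuous and piecewise linear, and $\lambda'(r)=c(r)$ for all but finitely many $r$.

Suppose that $\lambda(r)>0$. Delete the part of $T$ within distance $r$ of $x$. Then connect $x$ to the $c(r)$ boundary points and to the terminals of the ball. All terminals are connected again, so
\[
\lambda(r)\le r\,c(r)+3hr .
\]
This also holds when $\lambda(r)=0$. It says that the derivative of $\lambda(r)/r$ is at least $-3h/r$. We have $\lambda(r)/r\le1$ for $r\ge\Delta$, so integration gives $\lambda(r)/r\le1+3h\ln\Delta$ for $r\ge1$. For $r\le1$, the ratio is constant and equal to the degree of $x$ in $T$. Hence $T+M$ has growth $O(h\log\Delta)$, and Lemmas~\ref{lemPart}, \ref{lemWidth} and~\ref{lemDPtree} apply. \qed
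\end{proof}

In the geometric problems, the tree may branch at any point of $\mathbb R^D$. A curve is \emph{monotone} if each coordinate is monotone along it. Such curves, which include all straight lines, are shortest paths for the $l_1$ distance.

\begin{theorem}
\label{thNorm}
Let $P$ be a set of $n$ points of $\mathbb R^D$, where $D$ is fixed.
\begin{enumerate}[(a)]
\item If $P$ lies on $h$ monotone curves, a minimum rectilinear Steiner tree can be computed in time $n^{O(h)}$.
\item If $P$ lies on $h$ straight lines and $0<\varepsilon\le1$, a Euclidean Steiner tree within a factor $1+\varepsilon$ of the minimum can be computed in time $(n/\varepsilon)^{O(h)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $T$ be a minimum tree, drawn with straight edges. The distance from $x$ is $1$-Lipschitz along $T$, so $\int_r^{2r}c(\rho)\,d\rho\le\lambda(2r)$. Choose $\rho\in[r,2r]$ with $c(\rho)\le\lambda(2r)/r$. By a volume argument, the ball of radius $2r$ around $x$ is covered by $17^D$ balls of radius $r/4$ with centers in it.

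Delete the part of $T$ within distance $\rho$ of $x$. Join each of the $c(\rho)$ boundary points to a nearest center, and connect the centers and the terminals of $B(x,\rho)$ to $x$. The minimality of $T$ gives
\[
\lambda(r)\le\lambda(2r)/4+Ar,\qquad\text{where } A=6h+2\cdot17^D .
\]
Thus $\phi(r)=\lambda(r)/r$ satisfies $\phi(r)\le\phi(2r)/2+A$. It tends to $0$ at infinity, so $\phi\le2A$. Hence $T+M$ has growth $O(h)$ in the metric space $V(T)$. By Lemmas~\ref{lemPart} and~\ref{lemWidth}, it has a carving of width $O(h)$.

For (a), the theorem of Hanan and Snyder \cite{Hanan,Snyder} allows us to choose $T$ so that each coordinate of each vertex equals the same coordinate of some terminal. We apply Lemma~\ref{lemDPtree} with $V^*$ the set of these at most $n^D$ points.

For (b), we may assume that $T$ has at most $n-2$ vertices outside $P$, all in the convex hull of $P$. Let $\theta\le\ell(T)$ be the diameter of $P$. Let $V^*$ consist of $P$ and a grid of $(n/\varepsilon)^{O(1)}$ points, fine enough that each point of the convex hull has $2n$ grid points within distance $\varepsilon\theta/(4n)$. Move the vertices of $T$ outside $P$ to distinct such grid points outside $P$. The length grows by at most $\varepsilon\theta$. The abstract graph $T+M$ is unchanged and keeps its carving, so Lemma~\ref{lemDPtree} applies. \qed
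\end{proof}

\section{Comparison with the rectilinear case}
\label{secHard}
On a Hanan grid with $h$ rows, the two problems are solved by the same method and both are fixed-parameter tractable. We show that neither feature extends to arbitrary graphs, under the usual complexity assumptions. Table~\ref{tab} summarizes the comparison.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
 & Hanan grid, $h$ rows \cite{CC} & planar graph, $h$ lines & any graph, $h$ lines\\
\hline
Steiner TSP & $O(nh7^h)$ & $n^{O(h)}$ & $n^{O(h\log h)}$, W[1]-hard\\
Steiner tree & $O(nh5^h)$ & $N^{O(h\log h)}$ & NP-hard for $h=2$\\
\hline
\end{tabular}
\vspace{0.2cm}
\caption{Complexity of the two problems, once the distances are known.}
\label{tab}
\end{table}

\paragraph{Steiner tree.} The reduction sends many forked legs from a small ball to two lines. It uses exponentially large lengths, as Theorem~\ref{thQuasi} suggests it must.

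\begin{theorem}
\label{thNP}
The Steiner tree problem, with integer lengths written in binary, is NP-hard when the terminals lie on two given shortest paths.
\end{theorem}
\begin{proof}
We reduce from the Steiner tree problem in a connected graph $G_0$ with $e$ edges of unit length and terminals $z_1,\dots,z_t$, where $t\ge2$. Let $\mu_j=100^je$. At each level $j=1,\dots,t$, add vertices $s_j,a_j,b_j$ and a \emph{tripod} of three edges $s_jz_j$, $s_ja_j$, $s_jb_j$ of length $\mu_j$. For $j\ge2$, also add the edges $a_{j-1}a_j$ and $b_{j-1}b_j$, of length $2\mu_j-2\mu_{j-1}=1.98\mu_j$. The new terminals are the vertices $a_j$ and $b_j$, and the lines are $a_1\dots a_t$ and $b_1\dots b_t$.

Consider the function equal to $0$ on $G_0$, to $\mu_j$ at $s_j$, and to $2\mu_j$ at $a_j$ and $b_j$. It changes along each edge by at most the length of that edge, and it increases by exactly this length along the lines. So the lines are shortest paths.

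Suppose that a minimum tree uses an edge of a line, and let $j$ be the highest level of such an edge. The tree contains all the tripods above level $j$. At level $j$ it contains both line edges, or one line edge and two tripod edges. These have length at least $3.96\mu_j$. But $G_0$ and all the tripods up to level $j$ have total length less than $3.1\mu_j$. So $G_0$ with all the tripods is a shorter connected graph, a contradiction. A minimum tree therefore consists of all the tripods and a minimum Steiner tree for $z_1,\dots,z_t$ in $G_0$. \qed
\end{proof}

\paragraph{Steiner TSP.} An instance of the binary constraint satisfaction problem (CSP) is a graph whose vertices are variables with a common finite domain, and whose edges carry lists of allowed pairs of values. The problem is W[1]-hard in the number $k$ of variables on connected $4$-regular graphs. This follows by closing a Grid Tiling instance \cite{Book} into a torus with trivial constraints. The next reduction encodes on the order of $h\log h$ variables with $h$ lines, which is also the order of the exponent in Theorem~\ref{thTSP}. Its hexagons act like the diamonds of Papadimitriou and Steiglitz \cite{PS}.

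\begin{theorem}
\label{thW1}
Binary CSP on a connected $4$-regular graph with $k$ variables reduces in polynomial time to the Steiner TSP with terminals on $O(k/\log k)$ given shortest paths. In particular, the Steiner TSP is W[1]-hard with parameter $h$.
\end{theorem}
\begin{proof}
Let the domain be $\mathbb Z_m$ with $m\ge3$, and assume that no list is empty. Fix an Euler tour of the constraint graph. It orients the $2k$ constraints and passes twice through each variable. We build one \emph{site} for each variable and each constraint. All $n$ vertices are terminals.

The site of a variable has, for each $i\in\mathbb Z_m$, a hexagon $a_ia'_ic_ib_ib'_ic'_i$ with unit edges. A \emph{link} of length $n$ joins $b'_i$ to $b_{i+1}$. Each of the six vertices of hexagon $i$ is also joined to its copy in hexagon $i+1$ by an edge of length $n+1/m$. These last edges form six cycles, the \emph{rails}. For the value $i$, the first pass has entry $a_i$ and exit $a'_i$, and the second pass has entry $b_{i+1}$ and exit $b'_{i-1}$.

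The site of a constraint from $u$ to $v$, with allowed pairs $(x_1,y_1),(x_2,y_2),\dots$, is a cycle $p_1q_1o_1p_2q_2o_2\dots$ with unit edges. \emph{Connectors} of length $n^3$ join $p_j$ to the exit of $u$ for the value $x_j$, and $q_j$ to the entry of $v$ for the value $y_j$. In each case we use the pass to which the constraint belongs. Set
\[
L=4kn^3+k(m-2)n+(n-km-2k).
\]

A satisfying assignment gives a Hamiltonian cycle of length $L$ that follows the Euler tour. At a variable with value $i$, the first pass covers hexagon $i$, and the second covers all the other hexagons using $m-2$ links. At a constraint, the cycle goes the long way round from $p_j$ to $q_j$.

Conversely, consider a closed walk of length at most $L$ through all the vertices. It enters and leaves each constraint site, so it uses at least $4k$ connectors, and hence exactly $4k$. Call the hexagons and the constraint sites \emph{cells}. There are $km+2k$ cells, so the walk uses at least $k(m-2)$ links and rail edges, and hence exactly that many. It has at least $n$ edges in all. The value of $L$ now forces it to be a Hamiltonian cycle that uses no rail edge and enters each cell once.

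Each cell is thus covered by one path. The ends of this path are adjacent in the cell, and each has a link or a connector. So they are $a_ia'_i$, $b_ib'_i$ or $p_jq_j$. Each constraint therefore selects an allowed pair and uses one connector to each of its two variables. At a variable, exactly one connector of the cycle ends at a vertex $a_i$. Hexagon $i$ is covered from $a_i$ to $a'_i$, and each other hexagon $j$ from $b_j$ to $b'_j$. The two links at hexagon $i$ are unused, so the other three connectors end at $a'_i$, $b_{i+1}$ and $b'_{i-1}$. All four constraints see the value $i$, and the CSP is satisfiable.

Split the vertices of each rail and each constraint site into two \emph{arcs}, each with less than half of the edges of its cycle. There are $16k$ arcs, of total length less than $n^3$. Each arc is a shortest path in its site. This is clear for a constraint. An arc with $j$ rail edges has length less than $jn+1$. A path of the site that has the same ends and is no longer must consist of exactly $j$ links and rail edges, each leading to the next hexagon. In this direction a link changes the rail and no edge changes it back, so the path is the arc itself.

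It remains to join the arcs into fewer shortest paths. We may assume that $t=\lfloor\frac18\log_{28}k\rfloor$ is positive, since otherwise $k$ is bounded and the arcs themselves suffice. In the \emph{site graph}, two sites are adjacent if an edge joins them. Build chains of $t$ arcs one after the other. To continue a chain, choose an unused arc whose site is at distance more than $4t$ from the last site of the chain, in the current site graph. Join the end of the chain to an end of this arc by a \emph{new edge} of length $3n^3$.

A site has at most $12$ arcs, so the site graph always has maximum degree at most $28$. At most $2\sqrt k$ sites are thus within distance $4t$ of a given one. The process can only be blocked when at most $24\sqrt k$ arcs are unused, and each of these then becomes a chain by itself. We obtain $O(k/\log k)$ chains.

Every cycle of the site graph that contains a new edge has more than $4t$ edges, as we see by considering its most recent new edge. Take a chain with $j<t$ new edges. Its sites are distinct, and its length is less than $(3j+1)n^3$. A shortest path $\eta$ between its ends therefore has at most $3j$ edges between sites. If $\eta$ missed a new edge of the chain, that edge would lie on a cycle of the site graph with at most $4j$ edges. So $\eta$ contains all $j$ new edges, and by its length it has no other edge between sites. It then visits the same sites in the same order, and in each of them it is no shorter than the arc. Thus every chain is a shortest path.

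Finally, a closed walk through all vertices crosses the boundaries of the constraint sites at least $4k$ times. A connector accounts for one crossing and a new edge for at most two. A walk that uses a new edge therefore has length at least $(4k+1)n^3>L$, and the answer is unchanged. \qed
\end{proof}

\section{Concluding remarks}
\label{conc}
A fixed number of shortest paths through the terminals makes the Steiner TSP polynomial in every graph, and the Steiner tree problem polynomial in every planar graph. One dynamic program solves both without knowing the paths. The constants in our exponents are large and we have not implemented it. On Hanan grids with few rows, the algorithms of \cite{CC} remain far faster.

We leave two questions open. We do not know whether the planar Steiner tree problem is fixed-parameter tractable in $h$, since Theorem~\ref{thW1} concerns tours in non-planar graphs. Nor do we know whether the bound of Theorem~\ref{thQuasi} can be made polynomial for fixed $h$ and unit lengths.

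\end{document}
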